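\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\title{Memory versus Passes over the Scenario Tree\\ in Multi-stage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many passes over the scenario tree are needed to solve a convex multi-stage stochastic optimization problem with limited memory. Let the tree have $T$ stages, $b$ children per node and $N$ scenarios, and let $\kappa=1/(\epsilon\sqrt b)\ge1$. We give a nested method that stores about $b^{s-1}$ decision vectors and finds an $\epsilon$-solution in about $\kappa^{\lceil (T-1)/s\rceil}$ passes. We then prove that, in polynomially large dimension, every randomized black-box method with memory below about $b^s/\kappa^3$ vectors needs this many passes, even if the costs are piecewise linear and node subproblems are solved exactly. On a binary tree with memory $N^a$, the optimal exponent of $1/\epsilon$ is therefore $\lceil 1/a\rceil$ whenever $1/a$ is not an integer. At accuracy $T^{-3}$, memory polynomial in $T$ forces exponentially many passes, and polynomially many passes force exponential memory. We know of no earlier memory lower bounds for multi-stage stochastic optimization.
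\end{abstract}

\section{Introduction}\label{sec_intro}

In multi-stage stochastic optimization, decisions alternate with observations of a random process. For computation, this process is usually represented by a scenario tree. We consider the problem
\begin{equation}\label{prob}
\min\Big\{\sum_v b^{-|v|}f_v(x_{v^-},x_v):\ x_v\in X\text{ for all }v\Big\}.
\end{equation}
Here $v$ runs over the nodes of a tree with $T\ge2$ stages, $|v|\in\{0,\ldots,T-1\}$ is its depth, and $v^-$ is its parent. Every non-leaf $v$ has $b\ge2$ equally likely children $v1,\ldots,vb$, so there are $N=b^{T-1}$ scenarios. The set $X$ is a known compact convex subset of the Euclidean unit ball in $\bbr^d$. Each $f_v:X\times X\to\bbr$ is convex and $1$-Lipschitz, and the cost at the root $o$ does not depend on its first argument. In terms of value functions, the first-stage problem is
\begin{equation}\label{bellman}
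Q^*=\min_{x\in X}\Big\{Q(x):=f_o(x)+\frac1b\sum_{j=1}^bV_{oj}(x)\Big\},\qquad
V_v(u):=\min_{x\in X}\Big\{f_v(u,x)+\frac1b\sum_{j=1}^bV_{vj}(x)\Big\},
\end{equation}
where the sum is absent at a leaf. A point $\bar x\in X$ is an $\epsilon$-solution if $Q(\bar x)\le Q^*+\epsilon$.

Classical decomposition methods, such as nested Benders decomposition \cite{Birge} and progressive hedging \cite{RW}, keep cuts, decisions or multipliers throughout the tree. Their memory grows with $N$, and hence exponentially with $T$. Stochastic dual dynamic programming \cite{PP} shares cuts among nodes, and its complexity has been studied in \cite{LanSDDP,Leclere}. This sharing relies on stage-wise independence, which we do not assume.

Lan and Zhou \cite{LZ} showed that exponential memory can be avoided. Their dynamic stochastic approximation (DSA) method stores ${\cal O}(T)$ vectors and traverses a sampled tree once. For fixed $T$, that tree has ${\cal O}(\epsilon^{-2})$ children per node, in line with the bounds for sample average approximation \cite{Shapiro}. When DSA samples from a given narrower tree, its ${\cal O}(\epsilon^{-2(T-1)})$ draws amount to ${\cal O}((\epsilon^2b)^{-(T-1)})$ passes. Zhang and Jaillet \cite{ZJ} later gave an online mirror descent method with small memory. At a fixed total error, its cost is also exponential in $T$. On the other hand, the subgradient method applied directly to \eqref{prob} takes only ${\cal O}(T^2/\epsilon^2)$ passes, but stores a vector at every node. It is natural to ask whether one method can have both small memory and few passes.

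Trade-offs between memory and oracle calls have been studied for a single convex function or set in $\bbr^d$, following a question of Woodworth and Srebro \cite{WS19}; see \cite{MSSV,CP,Blanchard,MNS,YB}. The closest results are the recursive cutting plane method of Blanchard, Zhang and Jaillet \cite{BZJ} and the recursive lower bound of Blanchard \cite{Blanchard}. In the latter, the tolerances shrink geometrically with the depth of the recursion. Yu and Blanchard \cite{YB} obtain exponential bounds for feasibility problems at high accuracy. In all these settings the whole decision vector fits in memory, so the subgradient method limits any lower bound to ${\cal O}(\epsilon^{-2})$. In our setting, it is the decision vector of \eqref{prob} that does not fit.

In this paper, we answer the question negatively and determine the trade-off. Let $\kappa=1/(\epsilon\sqrt b)\ge1$ and $1\le s\le T-1$. Up to factors polynomial in $T$ and $\log(b/\epsilon)$, in the memory and in the base of the power, we show that
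\begin{equation}\label{law}
\kappa^{\lceil (T-1)/s\rceil}\ \text{ passes}
\end{equation}
are sufficient with memory for $b^{s-1}$ vectors, and necessary with memory for $b^s/\kappa^3$ vectors. The lower bound applies to arbitrary randomized methods, which may encode their memory in any way. Over a wide range of parameters the two bounds give
\[
\log(\text{passes})\cdot\log(b\cdot\text{memory})=\Theta(\log N\cdot\log\kappa).
\]
For $s=1$ and fixed $T$, the number of passes in \eqref{law} is the square root of the one for DSA. The case $T=2$ corresponds to the known complexity of finite sums with proximal oracles \cite{WS16}, where no such trade-off appears.

The upper bound combines the recursion of DSA with smoothing and variance reduction. Our main contribution is the lower bound, which has to overcome three obstacles. First, the hard subproblems must be nested without any loss of scale, since otherwise the product of their complexities would be polynomial in $1/\epsilon$. Second, the first-stage decision must depend on many leaves, although each leaf may have probability far below $\epsilon$. Third, a method may keep compressed or partial information about many subtrees. We handle the first two by convex functions that average the \emph{amounts} of hidden data known at different nodes. We handle the third by a moment bound that holds simultaneously for all memory states.

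The rest of the paper proceeds as follows. Section~\ref{sec_upper} presents the nested method, and Section~\ref{sec_lower} proves the lower bound. Section~\ref{sec_trade} derives the resulting trade-offs, and Section~\ref{sec_sc} treats strongly convex objectives. Section~\ref{sec_concl} lists what remains open.

\subsection{Notation and terminology}

Throughout, $\epsilon\in(0,1]$, the letter $C$ denotes a sufficiently large absolute constant that may change between occurrences, and
\[
H:=T-1,\qquad \kappa:=\frac1{\epsilon\sqrt b},\qquad \Lambda:=\frac{bT}{\epsilon},\qquad \ell:=\ln\Lambda .
\]
An instance consists of the functions $f_v$ and a first-order oracle. A \emph{call} at node $v$ and point $(u,x)\in X\times X$ returns $f_v(u,x)$ and a subgradient of norm at most one. The following model adapts the one in \cite{WS19,MSSV} to a tree.

\begin{definition}\label{def_method}
A \emph{method} with parameters $S,W,q\ge1$ keeps a state of at most $Sd$ bits, initially fixed, and makes $W$ \emph{visits}. In a visit it selects any node on the basis of its state, makes at most $q$ adaptive calls at that node, and writes a new state. Computation and workspace within a visit are unrestricted. The output is a function of the final state. All these rules may depend on the index of the visit and on a random seed, which is not charged to memory. On every instance, the output must be an $\epsilon$-solution with probability at least $2/3$.
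\end{definition}

We call $S$ the \emph{memory}. Since the tree has between $N$ and $2N$ nodes, we call $W/N$ the number of \emph{passes}. No order of visits is imposed. We allow $q$ to be very large, so that solving a subproblem at one node counts as one visit.

Both bounds use the same partition of the tree. Fix $s\in\{1,\ldots,H\}$ and let
\[
\rho:=\lceil H/s\rceil .
\]
The nodes at depths $0,s,\ldots,(\rho-1)s$ are the \emph{heads} of ranks $\rho,\rho-1,\ldots,1$, respectively. The leaves are the heads of rank $0$. For a head $h$ of rank $k\ge1$, let $\cC_h$ be the set of its descendants that are heads of rank $k-1$. The \emph{block} $\cB_h$ consists of $h$ and its descendants strictly above $\cC_h$, and $\cL_h$ is the deepest level of $\cB_h$. Thus $|\cB_h|\le2|\cL_h|\le2b^{s-1}$ and $|\cC_h|=b|\cL_h|$. If $k\ge2$, then $|\cC_h|=b^s$.

\section{A nested method for generally convex objectives}\label{sec_upper}

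This section develops a method that solves one block at a time. It obtains gradients for the subtrees below that block by recursion.

\subsection{Smoothed value functions and their gradients}

Let $\alpha=\mu=\epsilon/(2T)$. For $p\in\bbr^{2d}$ and $u\in\bbr^d$, define
\begin{align}
\hat f_v(p)&:=\min_{p'\in X\times X}\Big\{f_v(p')+\frac1{2\alpha}\|p-p'\|^2\Big\},\label{moreau}\\
\hat V_v(u)&:=\min_{x\in X}\Big\{\hat f_v(u,x)+\frac\mu2\|x\|^2+\frac1b\sum_j\hat V_{vj}(x)\Big\}.\label{vhat}
\end{align}
The Moreau envelope $\hat f_v$ is convex. Its gradient is $(p-p')/\alpha$, where $p'$ attains the minimum in \eqref{moreau}, and is $(1/\alpha)$-Lipschitz. Fix $u_0\in X$, and let $\hat Q(x)$ be the expression in braces in \eqref{vhat} for $v=o$ and $u=u_0$.

\begin{lem}\label{lem_smooth}
Let $x_v(u)$ be the minimizer in \eqref{vhat}. Then $\hat V_v$ is convex and has the $(1/\alpha)$-Lipschitz gradient $\nabla\hat V_v(u)=\nabla_u\hat f_v(u,x_v(u))$. Moreover,
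\begin{equation}\label{qhat}
Q(x)-Q^*\le\hat Q(x)-\min_X\hat Q+\epsilon/2,\qquad x\in X.
\end{equation}
\end{lem}

\begin{proof}
Partial minimization preserves convexity. Using $x_v(u)$ as a feasible point at $u'$ gives
\[
\hat V_v(u')\le\hat V_v(u)+\langle\nabla_u\hat f_v(u,x_v(u)),u'-u\rangle+\frac1{2\alpha}\|u'-u\|^2 .
\]
A convex function with such a bound at every $u$ is differentiable with the stated gradient, and this gradient is $(1/\alpha)$-Lipschitz. Since $f_v$ is $1$-Lipschitz, we have $f_v-\alpha/2\le\hat f_v\le f_v$ on $X\times X$. Summing over the stages gives $Q-T\alpha/2\le\hat Q\le Q+T\mu/2$, which implies \eqref{qhat}.
\end{proof}

Computing $\nabla\hat f_v$ on $X\times X$, or $\nabla\hat V_v$ on $X$ for a leaf $v$, requires solving a strongly convex problem that involves only $f_v$. The projected subgradient method gives either gradient within $\delta$ after $(\Lambda/\delta)^{{\cal O}(1)}$ calls, all made in one visit.

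\subsection{The nested block algorithm}

Fix a head $h$ of positive rank and an input $u\in X$. Put $\omega_v=b^{-(|v|-|h|)}$. We equip the vectors $x=(x_v)_{v\in\cB_h}$ with the inner product $\sum_v\omega_v\langle x_v,x_v'\rangle$, and take their norms and gradients accordingly. Let $\cX=X^{\cB_h}$ and, with $x_{h^-}=u$, let
\[
\phi_j(x):=\sum_{v\in\cB_h}\omega_v\hat f_v(x_{v^-},x_v)+\sum_{v\in\cL_h}\omega_v\hat V_{vj}(x_v),\qquad
\phi:=\frac1b\sum_{j=1}^b\phi_j,\qquad \Psi:=\phi+\frac\mu2\|\cdot\|^2 .
\]
Let $x^*$ minimize $\Psi$ over $\cX$, with value $\Psi^*$. Unrolling \eqref{vhat} shows that $\Psi^*=\hat V_h(u)$ and $x_h^*=x_h(u)$. By Lemma~\ref{lem_smooth}, the linearization error of $\phi_j$ along a displacement $\xi$, with $\xi_{h^-}=0$, is at most
\[
\frac1{2\alpha}\Big[\sum_{v\in\cB_h}\omega_v(\|\xi_{v^-}\|^2+\|\xi_v\|^2)+\sum_{v\in\cL_h}\omega_v\|\xi_v\|^2\Big]=\frac1\alpha\|\xi\|^2 .
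\]
Hence $\nabla\phi_j$ is $L$-Lipschitz with $L:=2/\alpha$, whatever the size of the block. Its components are
\begin{equation}\label{grad}
(\nabla\phi_j(x))_v=\nabla_x\hat f_v(x_{v^-},x_v)+
\begin{cases}
\frac1b\sum_i\nabla_u\hat f_{vi}(x_v,x_{vi}),&v\notin\cL_h,\\
\nabla\hat V_{vj}(x_v),&v\in\cL_h.
\end{cases}
\end{equation}

Let $G_j(x)$ be the estimate of \eqref{grad} obtained by visiting each node of $\cB_h$ once and replacing $\nabla\hat V_{vj}(x_v)$ by the output of ${\rm NB}(vj,x_v)$ below. These recursive runs are made one after another. Each uses fresh randomness and releases its memory when it returns. Set
\[
\theta:=\min\{1/2,\sqrt{b\mu/L}\},\qquad\beta:=3L\theta,\qquad R_0:=2b+6\sqrt{bL/\mu},\qquad R:=\lceil R_0\ln(1/\delta)\rceil,
\]
where the working precision $\delta\le1/12$ is chosen in Section~\ref{sec_conv}. Fix a $\delta$-net in $X$ with at most $(3/\delta)^d$ points.

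\begin{algorithm}[ht]
\caption{The nested block procedure ${\rm NB}(h,u)$}
\begin{algorithmic}
\State If $h$ is a leaf, compute $\nabla\hat V_h(u)$ within $\delta$ and return it.
\State Set every component of $z$ and $w$ to a fixed net point, and set $\bar g=\frac1b\sum_jG_j(w)$.
\For{$i=1,\ldots,R$}
\State Draw $j$ uniformly from $\{1,\ldots,b\}$ and set $x=\theta z+(1-\theta)w$.
\State $g=G_j(x)-G_j(w)+\bar g$.
\State $z^+={\rm argmin}_{y\in\cX}\{\langle g,y\rangle+\frac\mu2\|y\|^2+\frac\beta2\|y-z\|^2\}$.
\State With probability $1/b$, set $w^+=\theta z^++(1-\theta)w$ (a \emph{refresh}). Otherwise set $w^+=w$.
\State Round $(z^+,w^+)$ nodewise to the net to obtain the new $(z,w)$.
\State After a refresh, recompute $\bar g=\frac1b\sum_jG_j(w)$.
\EndFor
\State Return $w_o$ if $h=o$. Otherwise return $\nabla_u\hat f_h(u,w_h)$, computed within $\delta$.
\end{algorithmic}
\end{algorithm}

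The method runs ${\rm NB}(o,u_0)$. Local solves and stored partial sums use precision $\delta\Lambda^{-C}$, so that together they contribute at most $\delta$ to the error of each $G_j$ and of $\bar g$.

\subsection{Basic tools: an inexact variance-reduced step}

The loop in Algorithm~1 is a loopless accelerated variance-reduced iteration of the kind developed in \cite{AZ,KHR,Li}. We need a version of their analysis that allows biased errors and charges only their squares. Define the error $e$ and the potential $\cE$ by
\[
g=\nabla\phi_j(x)-\nabla\phi_j(w)+\nabla\phi(w)+e,\qquad
\cE(z,w):=\Psi(w)-\Psi^*+\frac{\theta(2\beta+\mu)}{4b}\|z-x^*\|^2 .
\]

\begin{prop}\label{prop_step}
In every iteration,
$\bbe[\cE(z^+,w^+)]\le(1-1/R_0)\,\bbe[\cE(z,w)]+\bbe[\|e\|^2]/\mu$.
\end{prop}

\begin{proof}
Let $l$ be the linearization of $\phi$ at $x$, let $A=\phi(w)-l(w)\ge0$, and let $\Delta=g-e-\nabla\phi(x)$. Given $(z,w)$, the vector $\Delta$ has mean zero. Convexity and smoothness give
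\[
\|\nabla\phi_j(x)-\nabla\phi_j(w)\|^2\le2L[\phi_j(w)-\phi_j(x)-\langle\nabla\phi_j(x),w-x\rangle],
\]
and hence $\bbe\|\Delta\|^2\le2L\,\bbe A$. Put $y=\theta z^++(1-\theta)w$, so that $y-x=\theta(z^+-z)$. Then
\[
\Psi(y)\le(1-\theta)(\Psi(w)-A)+\theta\Big[l(z^+)+\frac\mu2\|z^+\|^2\Big]+\frac{L\theta^2}2\|z^+-z\|^2 .
\]
By the optimality of $z^+$ and the inequality $l(x^*)\le\phi(x^*)$, the bracket is at most
\[
\Psi^*-\langle\Delta+e,z^+-x^*\rangle+\frac\beta2\|z-x^*\|^2-\frac{\beta+\mu}2\|z^+-x^*\|^2-\frac\beta2\|z^+-z\|^2 .
\]
Now use $\bbe\langle\Delta,z-x^*\rangle=0$ together with
\[
-\langle\Delta,z^+-z\rangle\le\frac{\|\Delta\|^2}{4L\theta}+L\theta\|z^+-z\|^2,\qquad
-\langle e,z^+-x^*\rangle\le\frac{\|e\|^2}\mu+\frac\mu4\|z^+-x^*\|^2 .
\]
The terms in $\|z^+-z\|^2$ cancel because $\beta=3L\theta$. Also $\bbe\|\Delta\|^2/(4L)\le(1-\theta)\bbe A$. Therefore
\[
\bbe[\Psi(y)-\Psi^*]\le(1-\theta)\bbe[\Psi(w)-\Psi^*]
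+\theta\,\bbe\Big[\frac\beta2\|z-x^*\|^2-\frac{2\beta+\mu}4\|z^+-x^*\|^2+\frac{\|e\|^2}\mu\Big].
\]
Since $\bbe\Psi(w^+)=\frac1b\bbe\Psi(y)+(1-\frac1b)\bbe\Psi(w)$, the claim holds with contraction factor $\max\{1-\theta/b,\,1-\mu/(2\beta+\mu)\}$. Both $b/\theta$ and $(2\beta+\mu)/\mu$ are at most $R_0$.
\end{proof}

\subsection{Convergence analysis for the nested method}\label{sec_conv}

We can now bound the memory and the number of visits.

\begin{thm}\label{thm_upper}
For every $d$, $X$ and $s\in\{1,\ldots,H\}$, there is a method with
\[
S\le C\rho^2\ell\,b^{s-1},\qquad W\le N\big[C\rho\ell(1+T\kappa)\big]^{\rho},\qquad \ln q\le C\rho\ell .
\]
\end{thm}

\begin{proof}
\emph{Accuracy.} Let $\nu_k=\Lambda^{C_1k}\delta$, where $C_1$ is a large absolute constant. We show by induction that, at a head of rank $k$ and for every input, $\nu_k$ bounds the mean squared error of the returned gradient and, if $k\ge1$, the expected final potential. This is clear for $k=0$.

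Let $k\ge1$. The weights on $\cL_h$ sum to one. By \eqref{grad}, each of the three terms of $g$ thus has root mean squared error at most $\sqrt{\nu_{k-1}}+\delta$. For $\bar g$, we apply this after conditioning on the refresh times. Hence $\bbe\|e\|^2\le36\nu_{k-1}$.

The set $\cX$ has diameter at most $2\sqrt T$, and $\|\nabla\hat f_v\|\le3/\alpha$ on $X\times X$. So the potential is bounded by $\Lambda^C$, and rounding changes it by at most $\Lambda^C\delta$. By Proposition~\ref{prop_step}, after $R$ iterations,
\[
\bbe[\cE]\le\Lambda^C\delta+R_0\big(36\nu_{k-1}/\mu+\Lambda^C\delta\big).
\]
Strong convexity gives $\|w_h-x_h(u)\|^2\le2\cE/\mu$. By Lemma~\ref{lem_smooth}, the returned gradient then has mean squared error at most $4\bbe[\cE]/(\mu\alpha^2)+2\delta^2$. Both bounds are at most $\Lambda^{C_1}\nu_{k-1}$, which completes the induction.

Take $\delta=\Lambda^{-C_1\rho}\epsilon/12$. Then $\ln(1/\delta)\le C\rho\ell$, which gives the bound on $q$. At the root, $\hat Q(w_o)-\min_X\hat Q\le\cE$ and $\bbe[\cE]\le\epsilon/12$. By \eqref{qhat} and Markov's inequality, $w_o$ is an $\epsilon$-solution with probability at least $5/6$.

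\emph{Visits.} Let $W_k$ be the expected number of visits of a run of rank $k$. It does not depend on the input, and $W_0=1$. Such a run evaluates $b+3R\le4R$ vectors $G_j$ on average, so
\[
W_k\le4R|\cL_h|(2+W_{k-1})+1\le(13R/b)\,|\cC_h|\,W_{k-1}.
\]
Hence $W_\rho\le N(13R/b)^\rho$, where $R/b\le C\rho\ell(1+T\kappa)$. Stopping after $\lceil6W_\rho\rceil$ visits adds at most $1/6$ to the probability of failure.

\emph{Memory.} At most $\rho$ runs of positive rank are open at any time. Each stores $z$, $w$, $\bar g$, a bounded number of partial sums, and its counters. Its input is determined by the vectors stored by its caller. This amounts to ${\cal O}(b^{s-1})$ vectors in $\bbr^d$ per run, with ${\cal O}(d\rho\ell)$ bits each.
\end{proof}

\section{Lower bounds for generally convex objectives}\label{sec_lower}

This section shows that the repeated solution of subtrees in Algorithm~1 cannot be avoided.

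We first describe the idea. Each head has a hidden string of signs. Suppose that a method knows a fraction $p$ of the string at $h$, and on average a fraction $p'$ of the strings at $\cC_h$. One sweep down and up the block then reveals a fraction $(1-\lambda)p+\lambda p'$ at $h$, where $\lambda$ is of order $1/\kappa$. About $\kappa$ sweeps are needed, and each of them uses the strings at $\cC_h$ again. Those that were not stored must be recomputed.

Hiding directions behind small offsets goes back to Nemirovski \cite{Nem}, and chains that alternate between components appear in \cite{AS,WS16}. Restarting a computation from every possible memory state is a device of Borodin and Cook \cite{BC}. The recursive count is in the spirit of pebbling arguments \cite{LT,DNW}.

\subsection{Averaging gates and the hard instances}

Let $C_0=2^{15}$. In this section we assume that $\kappa\ge C_0\rho$, and we set
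\begin{equation}\label{params}
\lambda=\frac{48}\kappa,\qquad \eta=\frac1{8\rho},\qquad m=\lceil T\kappa\rceil,\qquad\gamma=\frac1m,\qquad n=\Big\lfloor\frac d{2bm}\Big\rfloor,\qquad d'=2bmn .
\end{equation}
Note that $\lambda\le\eta/4$. The dimension will be large enough that $n\ge1$, and then $d'\ge d/2$. Let
\[
X=[-1/\sqrt{d'},1/\sqrt{d'}]^{d'}\times\{0\}^{d-d'}.
\]

Split the first $d'$ coordinates of $x_v$ into \emph{registers}: one register $D_v$ of length $bmn$, and $b$ registers $U_{v1},\ldots,U_{vb}$ of length $mn$. Thus $U_v$ is part of the decision at the parent of $v$. A leaf does not use its last $b$ registers. Every register $r$, of length $|r|$, has independent uniform signs $a_{r,1},\ldots,a_{r,|r|}\in\{-1,1\}$. For $t$ in the grid $\mathcal G=\{0,1/m,\ldots,1\}$, define the linear form
\[
\sigma_r(t):=\frac{\sqrt{d'}}{|r|}\sum_{i=1}^{t|r|}a_{r,i}\,x_{r,i},
\]
where the $x_{r,i}$ are the coordinates in $r$. At feasible points $|\sigma_r(t)|\le t$. The gradient of $\sigma_r(t)$ has norm at most $\sqrt{2b}$.

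Let $\lfloor\cdot\rfloor_{\mathcal G}$ denote rounding down to the grid. Given nonnegative weights with $c_0+c_1+\cdots+c_k=1$, the \emph{gate} with inputs $r_1,\ldots,r_k$ and output $r$ is the convex piecewise linear function
\begin{equation}\label{gate}
\Big[r\leftarrow c_0+\sum_{i=1}^kc_ir_i\Big]:=
\max_{\substack{t,t_1,\ldots,t_k\in\mathcal G\\ t\ge\lfloor c_0+\sum_ic_it_i\rfloor_{\mathcal G}}}
\Big\{c_0+\sum_{i=1}^kc_i\big(\sigma_{r_i}(t_i)-\gamma t_i\big)-\sigma_r(t)-\gamma t\Big\}.
\end{equation}
Write $\bar U_v$ for the formal average $\frac1b\sum_jU_{vj}$, and define the costs by
\begin{equation}\label{costs}
6\sqrt b\,f_v:=
\begin{cases}
[D_v\leftarrow\bar U_v],&v=o,\\
(1-\lambda)[D_v\leftarrow D_{v^-}]+[U_v\leftarrow\bar U_v],&v\text{ is not a head},\\
[D_v\leftarrow\bar U_v]+[U_v\leftarrow(1-\lambda)D_{v^-}+\lambda D_v],&v\ne o\text{ is a head of positive rank},\\
\lambda[D_v\leftarrow1]+[U_v\leftarrow(1-\lambda)D_{v^-}+\lambda D_v],&v\text{ is a leaf}.
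\end{cases}
\end{equation}
Each $f_v$ depends only on $(x_{v^-},x_v)$. Its affine pieces have gradients of norm at most $4\sqrt{2b}/(6\sqrt b)<1$. Every register in use is the output of exactly one gate.

The next lemma shows that a good first-stage decision must be correlated with the signs at the root. The contributions of the blocks telescope, so that nesting loses no scale.

\begin{lem}\label{lem_gap}
Every $\epsilon$-solution satisfies $\sigma_{D_o}(1)\ge3/4$.
\end{lem}

\begin{proof}
Let $F$ be $6\sqrt b$ times the objective of \eqref{prob}. At the point $x_{r,i}=a_{r,i}/\sqrt{d'}$ we have $\sigma_r(t)=t$, so every gate is at most $1/m$. Hence $\min F\le2T\gamma$.

Now take any feasible point. Choosing $t=t_1=\cdots=t_k=1$ in \eqref{gate} shows that a gate is at least its \emph{residual} $c_0+\sum_ic_i\sigma_{r_i}(1)-\sigma_r(1)$ minus $2\gamma$. Let $\mathsf d_i$ and $\mathsf u_i$ be the averages of $\sigma_{D_v}(1)$ and $\sigma_{U_v}(1)$ over the nodes of depth $i$. Let $i<i'$ be consecutive depths of heads. Collect the gates with output $D_v$ at depth $i$, all gates at depths strictly between $i$ and $i'$, and the gates with output $U_v$ at depth $i'$. Their residuals, weighted as in $F$, add up to
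\begin{align*}
&(\mathsf u_{i+1}-\mathsf d_i)+\sum_{i<j<i'}\big[(1-\lambda)(\mathsf d_{j-1}-\mathsf d_j)+\mathsf u_{j+1}-\mathsf u_j\big]\\
&\qquad+\big[(1-\lambda)\mathsf d_{i'-1}+\lambda\mathsf d_{i'}-\mathsf u_{i'}\big]=\lambda(\mathsf d_{i'}-\mathsf d_i).
\end{align*}
The remaining gates $[D_v\leftarrow1]$ contribute $\lambda(1-\mathsf d_H)$. Thus $F\ge\lambda(1-\sigma_{D_o}(1))-4T\gamma$. Minimizing over the later decisions, we find that an $\epsilon$-solution satisfies
\[
\lambda(1-\sigma_{D_o}(1))\le6\sqrt b\,\epsilon+6T\gamma\le12/\kappa=\lambda/4 .\qedhere
\]
\end{proof}

\subsection{Basic tools: exposures and jumps}

We now specify the oracle. A \emph{probe} of register $r$ at a given point has a direction $\chi\in\{-1,1\}$ and a \emph{floor} $\varphi\in\mathcal G$. Its \emph{exposure} is the smallest maximizer of
\[
\chi\sigma_r(t)-\gamma t\quad\text{over }t\in\mathcal G,\ t\ge\varphi .
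\]
On a call at $v$, the oracle treats the gates of $f_v$ in the order written in \eqref{costs}. For each gate, it first probes every input $r_i$ with $\chi=1$ and floor $0$, obtaining exposures $e_i$. It then probes the output with $\chi=-1$ and floor
\begin{equation}\label{floor}
\varphi=\Big\lfloor c_0+\sum_ic_ie_i\Big\rfloor_{\mathcal G},
\end{equation}
obtaining an exposure $e$. One call makes at most $b+4$ probes.

\begin{lem}\label{lem_oracle}
The maximum in \eqref{gate} is attained with $t\le e$ and $t_i\le e_i$ for all $i$.
\end{lem}

\begin{proof}
Start from any maximizer. Replacing each $t_i>e_i$ by $e_i$ preserves feasibility and does not decrease the objective. After these replacements, the lower limit on $t$ is at most $\varphi$. If $t>e$, replacing $t$ by $e\ge\varphi$ again preserves feasibility and does not decrease the objective.
\end{proof}

For each gate, the oracle selects the lexicographically first maximizer of this kind. It returns the value and gradient of the resulting affine piece of $f_v$. The answer is therefore determined by the query, the exposures, and the first $e|r|$ signs of each register $r$ probed with exposure $e$.

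Fix a deterministic method. Append one more visit, in which it calls a child of the root at $(\bar x,\bar x)$, where $\bar x$ is its output. The run then has at most
\[
Z:=(W+1)\,q\,(b+4)
\]
probes. A \emph{window} $I$ is an interval of consecutive visits. At any moment in $I$, let $\pi(r)$ be the largest exposure and $\Phi(r)$ the largest floor among the probes of $r$ made since the start of $I$. Both are initially zero. The \emph{jump} of a probe of $r$ with floor $\varphi$ and exposure $e$ is
\[
\big(e-\max\{\pi(r),\varphi\}\big)_+,
\]
where $\pi(r)$ is taken just before the probe. A jump measures knowledge that was not acquired within the window, and so was remembered or guessed. Exposures and floors do not depend on the window, but jumps do.

Let $\Gamma^I(r)$ be the sum of the jumps of $r$ in $I$. Since $e\ge\varphi$, a probe changes $\pi(r)$ to $\max\{\pi(r),\varphi\}$ plus its jump. By induction, at all times in $I$,
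\begin{equation}\label{piphi}
\pi(r)\le\Phi(r)+\Gamma^I(r).
\end{equation}
Finally, put $\Gamma^I_v:=\Gamma^I(D_v)+\frac1b\sum_j\Gamma^I(U_{vj})$. The next lemma is the only place where the size of the state is used.

\begin{lem}\label{lem_jump}
Suppose that $n\ge4m^2\ln(2Z)$. With probability more than $1/2$ over the signs, both of the following hold.
\begin{description}
\item[a)] The window consisting of the entire run has no positive jump.
\item[b)] Every window $I$ satisfies $\sum_v\Gamma_v^I\le13m^2S$.
\end{description}
\end{lem}

\begin{proof}
Fix a visit index and a memory state, independently of the signs. Run the method from there to the end, and regard this run as one window. The jump of its $i$-th probe, multiplied by the length of the probed register, equals $nK_i$ for an integer $K_i\ge0$. Set $K_i=0$ after the last probe. We claim that for all nonnegative integers $k_1,\ldots,k_Z$,
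\begin{equation}\label{script}
\Pr\{K_1=k_1,\ldots,K_Z=k_Z\}\le\exp\Big(-\frac{\gamma^2n}2\sum_ik_i\Big).
\end{equation}

To prove this, we simulate the run using the fixed sequence $(k_i)$. Between probes, the simulation has read exactly the first $\pi(r)|r|$ signs of each register $r$. Suppose that the $i$-th probe concerns $r$, with direction $\chi$ and floor $\varphi$. Put $\pi'=\max\{\pi(r),\varphi\}$ and read the signs of $r$ up to position $\pi'|r|$.
\begin{itemize}
\item If $k_i=0$, take as exposure the smallest maximizer over $\mathcal G\cap[\varphi,\pi']$.
\item If $k_i>0$, take as exposure $e=\pi'+nk_i/|r|$, and fail if $e\notin\mathcal G$. Read the next $nk_i$ signs, and fail unless
\begin{equation}\label{test}
\chi\sum_{\pi'|r|<j\le e|r|}a_{r,j}\sqrt{d'}\,x_{r,j}\ge\gamma nk_i .
\end{equation}
\end{itemize}
The simulation forms its floors and answers from these exposures, which requires no further signs. It also fails if the run ends before all positive $k_i$ have been used.

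When \eqref{test} is checked, its coefficients lie in $[-1,1]$ and are determined by signs read earlier, while the signs in the sum are fresh. By Hoeffding's inequality, the test is passed with conditional probability at most $\exp(-\gamma^2nk_i/2)$. So the right side of \eqref{script} bounds the probability that the simulation does not fail. Now suppose that $K_i=k_i$ for all $i$. By induction over the probes, the simulation reproduces the true exposures and answers. Each test \eqref{test} then holds, because $t=e$ is at least as good as $t=\pi'$ in the probe. This proves \eqref{script}.

Let $J=n\sum_iK_i=bmn\sum_v\Gamma_v^I$. By assumption, $\exp(-\gamma^2n/4)\le1/(2Z)$. Summing \eqref{script} gives
\begin{equation}\label{moment}
\bbe\big[\exp(\gamma^2J/4)\big]\le\big(1-\exp(-\gamma^2n/4)\big)^{-Z}\le2 .
\end{equation}
For the run from the initial state, Markov's inequality gives $\Pr\{J>0\}=\Pr\{J\ge n\}\le1/Z\le1/12$. This accounts for a).

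There are at most $(W+1)2^{Sd}$ pairs of an index and a state. By \eqref{moment} and a union bound, with probability at least $2/3$ all of them satisfy
\[
J\le4m^2\big[Sd\ln2+\ln(6(W+1))\big]\le3m^2Sd+n .
\]
Every window of the actual run is an initial part of the run from one such pair. Dividing by $bmn\ge d/4$ gives b). The two failure probabilities add up to at most $5/12$.
\end{proof}

\subsection{Complexity analysis for methods with bounded memory}

The remaining argument is deterministic. For a head $h$, let $N_h$ be the number of leaves below it.

\begin{prop}\label{prop_rec}
Consider a run. If $\rho\ge2$, assume that each of its windows $I$ satisfies
\begin{equation}\label{budget}
\sum_v\Gamma_v^I\le\eta^2\lambda b^s/2 .
\end{equation}
Let $h$ be a head of rank $k\ge1$. Let $I$ be a window in which $\sum_{v\in\cB_h}\Gamma_v^I\le\eta\lambda$ and some probe of $D_h$ has exposure at least $4k\eta$. Then $I$ contains at least $N_h(\eta^2/(4\lambda))^k$ visits to leaves below $h$.
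\end{prop}

\begin{proof}
We use induction on $k$. Write $B=|\cC_h|$ and $\vartheta=4(k-1)\eta$. Let $\pi_\tau$ and $\Phi_\tau$ denote the quantities of the window $I$ after visit $\tau$, and put $p(\tau)=\Phi_\tau(D_h)$. This function is nondecreasing, starts at zero, and changes only in visits to $h$. Let
\[
\zeta_D=\sum_{v\in\cB_h}\Gamma^I(D_v),\qquad\zeta_U=\sum_{v\in\cB_h}\frac1b\sum_j\Gamma^I(U_{vj}),\qquad\text{so that}\quad\zeta_D+\zeta_U\le\eta\lambda .
\]

By \eqref{floor}, every $v\in\cB_h\setminus\{h\}$ satisfies $\Phi_\tau(D_v)\le\pi_\tau(D_{v^-})$ and $\Phi_\tau(U_v)\le\frac1b\sum_j\pi_\tau(U_{vj})$. Likewise, $p(\tau)\le\frac1b\sum_j\pi_\tau(U_{hj})$. Combining these relations with \eqref{piphi}, level by level, gives
\begin{align}
\pi_\tau(D_v)&\le p(\tau)+\zeta_D,\qquad v\in\cB_h,\label{down}\\
p(\tau)&\le\frac1B\sum_{w\in\cC_h}\Phi_\tau(U_w)+\zeta_U .\label{up}
\end{align}
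In \eqref{up} we used that each $\Gamma^I(U_{vj})$ enters with a weight of at most $1/b$. Consider a call at $w\in\cC_h$ during visit $\tau$, in which the input probe of $D_w$ has exposure $e$. By \eqref{floor} and \eqref{down}, the floor that this call sets for $U_w$ is at most
\begin{equation}\label{turn}
(1-\lambda)p(\tau)+\zeta_D+\lambda e .
\end{equation}
Calls at other nodes set no positive floor for $U_w$.

\emph{Phases.} Call a visit to $w\in\cC_h$ \emph{useful} if it contains a probe of $D_w$ with exposure at least $\vartheta$. Split $I$ into consecutive phases. A phase is complete as soon as more than $\eta B$ distinct nodes of $\cC_h$ have received a useful visit in it. The last phase may be incomplete. Let $p_0$ and $p_1$ be the values of $p$ before and after a phase. We claim that
\begin{equation}\label{progress}
p_1\le\max\{\vartheta+2\eta,\ p_0+2\lambda\}.
\end{equation}

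Let $\tau$ be the last visit of the phase if it is incomplete, and the preceding visit if it is complete. A complete phase does not end with a visit to $h$, so $p(\tau)=p_1$. Let $\iota_w\in\{0,1\}$ indicate whether $w$ has received a useful visit in this phase by time $\tau$. Then $\sum_w\iota_w\le\eta B$.

Suppose that $p_1>p_0+2\lambda$. By \eqref{turn} and $\lambda\le1/2$, the floors set for $U_w$ in $I$ before the phase are at most
\[
(1-\lambda)p_0+\zeta_D+\lambda\le(1-\lambda)p_1+\zeta_D .
\]
Those set in the phase by time $\tau$ are at most $(1-\lambda)p_1+\zeta_D+\lambda(\vartheta+\iota_w)$. The latter expression therefore bounds $\Phi_\tau(U_w)$, and \eqref{up} gives
\[
p_1\le(1-\lambda)p_1+\lambda(\vartheta+\eta)+\zeta_D+\zeta_U .
\]
Hence $p_1\le\vartheta+2\eta$, which proves \eqref{progress}.

Let $K$ be the number of complete phases. By \eqref{progress}, the final value of $p$ is at most $\vartheta+2\eta+2\lambda(K+1)$. By \eqref{piphi} and the hypothesis on $D_h$, it is at least $\vartheta+4\eta-\eta\lambda$. Since $\eta/\lambda\ge4$, we obtain
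\begin{equation}\label{phases}
K\ge\frac\eta\lambda-2\ge\frac\eta{2\lambda}.
\end{equation}

\emph{Cost of a phase.} If $k=1$, then $\cC_h$ consists of the $N_h$ leaves below $h$. Each complete phase visits more than $\eta N_h$ of them, and the result follows from \eqref{phases}.

If $k\ge2$, then $B=b^s$. Regard a complete phase as a window $I'$ in its own right. The blocks $\cB_w$, $w\in\cC_h$, are disjoint. By \eqref{budget}, at most $\eta B/2$ of them satisfy $\sum_{v\in\cB_w}\Gamma_v^{I'}>\eta\lambda$. So at least $\eta B/2$ of the nodes with a useful visit in $I'$ satisfy the hypotheses of the proposition, with rank $k-1$ and window $I'$. Their subtrees are disjoint, and so are the phases. The number of visits to leaves below $h$ is thus at least
\[
\frac\eta{2\lambda}\cdot\frac{\eta B}2\cdot\frac{N_h}B\Big(\frac{\eta^2}{4\lambda}\Big)^{k-1}=N_h\Big(\frac{\eta^2}{4\lambda}\Big)^k .\qedhere
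\]
\end{proof}

We now put these results together to obtain the main theorem.

\begin{thm}\label{thm_lower}
Let $s\in\{1,\ldots,H\}$ and $\rho=\lceil H/s\rceil$. Suppose that
\[
\kappa\ge C_0\rho\qquad\text{and}\qquad d\ge C(T/\epsilon)^3(\ln q+T\ell).
\]
If $s<H$, suppose also that
\begin{equation}\label{memcond}
S\le\frac{b^s}{140\,T^4\kappa^3}.
\end{equation}
Then, for the box $X$ above, every method with parameters $S,W,q$ satisfies
\[
W\ge N\Big(\frac{\kappa}{C_0\rho^2}\Big)^{\rho}.
\]
This holds even if the method is only required to succeed on the piecewise linear instances \eqref{costs}.
\end{thm}

\begin{proof}
We may assume that $W\le N\kappa^\rho\le\Lambda^T$, and then $\ln(2Z)\le\ln q+CT\ell$. Since $m\le2T\kappa$, we have $bm^3\le8(T/\epsilon)^3$. The condition on $d$ therefore gives $n\ge4m^2\ln(2Z)$.

By averaging, there is a seed for which the method succeeds with probability at least $2/3$ over the signs. Fix this seed. By Lemma~\ref{lem_jump}, there are signs for which the method succeeds and both a) and b) hold. If $\rho\ge2$, then b) and \eqref{memcond} imply \eqref{budget}, because
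\[
13m^2S\le\frac{52\,b^s}{140\,T^2\kappa}\le\frac{3b^s}{8\rho^2\kappa}=\frac{\eta^2\lambda b^s}2 .
\]

The appended visit probes $D_o$ as an input, at the output $\bar x$. By Lemma~\ref{lem_gap}, the exposure $e$ of this probe satisfies
\[
e\ge\sigma_{D_o}(e)-\gamma e\ge\sigma_{D_o}(1)-\gamma\ge1/2=4\rho\eta .
\]
In view of a), Proposition~\ref{prop_rec} applies to the root and the entire run. Hence
\[
2W\ge W+1\ge N\Big(\frac{\eta^2}{4\lambda}\Big)^\rho=N\Big(\frac\kappa{12288\,\rho^2}\Big)^\rho .
\]
The result follows because $2\cdot12288\le C_0$.
\end{proof}

Two remarks clarify the scope of this theorem. First, the hard instances belong to the class considered in \cite{LZ}. Take $(u_v,x_v)\in X\times X$ as the decision at $v$, with cost $f_v(u_v,x_v)$ and the linear constraint $u_v=x_{v^-}$. The resulting problem has polyhedral data, fixed constraint matrices, relatively complete recourse and $1$-Lipschitz value functions.

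Second, each $f_v$ has at most $(m+1)^{b+4}$ affine pieces. If $q$ exceeds this number, the cutting plane method minimizes the sum of $f_v$ and any known continuous convex function exactly, within one visit. The theorem thus covers exact proximal steps and exact stage subproblems with cuts. Since $d$ depends only on $\ln q$, the dimension remains polynomial.

\section{The trade-off between memory and passes}\label{sec_trade}

We now compare the two bounds. In this section $\kappa\ge1$, $d\ge C(T/\epsilon)^6$ and $q=\lceil\exp(\sqrt d)\rceil$. These choices meet the conditions on $d$ and $q$ in both theorems. Let $P(S)$ be the least number of passes of a method with memory $S$, in the worst case over $X$.

On deep trees, the optimal exponent of $1/\epsilon$ is a step function of the memory.

\begin{cor}\label{cor_stair}
Fix $b$ and a number $a>0$ such that $1/a$ is not an integer, and let $k=\lceil1/a\rceil$. There is a constant $c=c(a,b)>0$ such that, for $T\ge1/c$ and $N^{-c}\le\epsilon\le c$,
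\[
c\,\epsilon^{-k}\le P(N^a)\le c^{-1}(\ln N)^{2k}\,\epsilon^{-k}.
\]
\end{cor}

\begin{proof}
For the upper bound, take $s=\lceil H/k\rceil$ in Theorem~\ref{thm_upper}. Then $\rho\le k$, $\ell={\cal O}(T)$ and $b^{s-1}\le N^{1/k}$, where $1/k<a$. For the lower bound, take $s=H$ if $k=1$, and $s=\lceil H/(k-1)\rceil-1$ otherwise. In the second case, $\rho=k$ for large $T$, and $b^s\ge N^{1/(k-1)}/b$. So \eqref{memcond} holds for large $T$ once $6c\le1/(k-1)-a$.
\end{proof}

The next statement is uniform in $b$, $T$, $\epsilon$ and $S$.

\begin{cor}\label{cor_product}
If $(CT\ell)^4\le\kappa\le S\le N$, then
\[
\frac1{10}\le\frac{\ln P(S)\cdot\ln(bS)}{\ln N\cdot\ln\kappa}\le12 .
\]
\end{cor}

\begin{proof}
In Theorem~\ref{thm_upper}, take $s=1+\lfloor\frac12\log_bS\rfloor\le H$. The memory used is at most $\sqrt\kappa\sqrt S\le S$, and the number of passes is at most $\kappa^{2\rho}$. Since $s\ge\frac13\log_b(bS)$, we have $\rho\le2H/s\le6\ln N/\ln(bS)$.

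In Theorem~\ref{thm_lower}, take $s=\min\{H,\lceil5\log_bS\rceil\}$. This is admissible because $140T^4\kappa^3S\le S^5$. It gives $P(S)\ge\kappa^{\rho/2}$ with $\rho\ge H/s\ge\ln N/(5\ln(bS))$.
\end{proof}

We can now answer the question raised in Section~\ref{sec_intro}, with dimension and inverse accuracy both polynomial in $T$.

\begin{cor}\label{cor_exp}
Let $b=2$ and $\epsilon=T^{-3}$. Memory $T^{{\cal O}(1)}$ requires $2^{\Omega(T)}$ passes, and $T^{{\cal O}(1)}$ passes require memory $2^{\Omega(T)}$. With memory ${\cal O}(N\ln T)$, ${\cal O}(T^4\ln T)$ passes suffice. Moreover,
\[
\inf_S\max\{S,P(S)\}=\exp\big(\Theta(\sqrt{T\ln T})\big).
\]
\end{cor}

\begin{proof}
Let $T$ be large and $S\ge T$. Then $140T^4\kappa^3S\le S^{15}$ and $\kappa/(C_0\rho^2)\ge\sqrt T$. Theorem~\ref{thm_lower} with $s=\min\{H,\lceil15\log_2S\rceil\}$ gives
\[
\ln P(S)\cdot\log_2S\ge(T-1)\ln T/32 .
\]
Since $P$ is nonincreasing, this proves all the lower bounds. The upper bounds follow from Theorem~\ref{thm_upper} with $s=H$ and with $s=\lceil\sqrt{T\ln T}\rceil$.
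\end{proof}

Finally, we consider the setting for which DSA was designed, with few stages, wide trees and only a few stored vectors.

\begin{cor}\label{cor_wide}
Fix $T$ and $a\in(6/5,2)$, and let $b=\lceil\epsilon^{-a}\rceil$. As $\epsilon\to0$, up to factors polylogarithmic in $1/\epsilon$, the optimal number of passes is $\kappa^{T-1}$ with memory $S=CT^2\ell$, and $\kappa$ with unrestricted memory.
\end{cor}

\begin{proof}
Apply both theorems with $s=1$ and with $s=H$. For $s=1$, condition \eqref{memcond} holds for small $\epsilon$, because $b/\kappa^3$ is of order $\epsilon^{-(5a/2-3)}$.
\end{proof}

These results also explain the single pass of DSA. By Theorem~\ref{thm_lower} with $s=H$, no method achieves a bounded number of passes unless $b=\Omega(\epsilon^{-2})$. This is the width of the tree that DSA samples. On narrower trees, every method must return to the same nodes, and the number of returns depends on its memory.

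\section{Problems with strongly convex objectives}\label{sec_sc}

In this section we show that strong convexity lowers the base in \eqref{law} and leaves the exponent unchanged.

\begin{thm}\label{thm_sc}
Suppose that the cost at each node is $f_v(u,x)+\frac\mu2\|x\|^2$, where $f_v$ is as in \eqref{prob} and $\mu\in[\epsilon/T,1]$ is known. Then Theorems~\ref{thm_upper} and~\ref{thm_lower}, the latter on a rescaled box, hold with $\kappa$ replaced by
\[
\kappa_\mu:=\frac2{3\sqrt{bT\mu\epsilon}} .
\]
\end{thm}

\begin{proof}
For the upper bound, use the given $\mu$ in \eqref{vhat} and keep $\alpha=\epsilon/(2T)$. Then \eqref{qhat} still holds, and $\sqrt{L/(b\mu)}=3T\kappa_\mu$. The rest of the proof is unchanged.

For the lower bound, let $r=\sqrt{\epsilon/(T\mu)}\le1$ and $\epsilon'=3\epsilon/(2r)\ge\epsilon$, so that $1/(\epsilon'\sqrt b)=\kappa_\mu$. Take the hard instances for accuracy $\epsilon'$, and replace $X$ by $rX$ and $f_v$ by $rf_v(\cdot/r)$. The quadratic terms add between $0$ and $T\mu r^2/2=\epsilon/2$ to the objective. If $\bar x$ is an $\epsilon$-solution of the new problem, then $\bar x/r$ is an $\epsilon'$-solution of the original one. The two oracles simulate each other call by call, so Theorem~\ref{thm_lower} applies with accuracy $\epsilon'$.
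\end{proof}

\section{Conclusion}\label{sec_concl}

We have shown that small memory in multi-stage stochastic optimization has an unavoidable cost. Each group of stages that is too large for memory multiplies the number of passes by about $1/(\epsilon\sqrt b)$, and a nested block method attains this rate.

Three questions remain open. First, the memory thresholds in our two bounds differ by a factor involving $\kappa^3$. Our bounds are therefore not tight on a fixed narrow tree as $\epsilon\to0$. Second, the bases of the two bounds differ by a factor polynomial in $T$ and $\ell$. Third, the lower bound concerns oracle access in high dimension, with costs that depend on the history. It does not cover methods that read an explicit description of the costs, or problems with stage-wise independent data.

\renewcommand\refname{Reference}
\end{document}
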